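# Minimax and Adaptive Decompounding on Compact Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random walk on a compact symmetric space of dimension $d$ and rank $r$ is observed $m$ times, each time after a Poisson number of steps. We determine the minimax rate for estimating the step density in mean squared error, for every such space and every Sobolev smoothness $s>0$. The previously known upper bound was $m^{-2s/(2s+d)}$, and it was open whether $m^{-2s/(2s+r)}$ is attainable. We show that it is attainable exactly when $s$ exceeds an explicit geometric threshold, and in that range we find the exact asymptotic constant. At and below the threshold, two slower rates appear. A single estimator attains all three rates and the constant without knowing the smoothness, the Sobolev radius or the Poisson intensity.

## I. Introduction

A wave crossing a random medium changes direction an unknown number of times, and often only its final direction is recorded. Recovering the law of one change from such records is a decompounding problem. It was studied for real random sums in [1], on compact Lie groups in [2], and for multiple scattering in [3]. Kennerland [4] extended it to compact symmetric spaces, which include spheres, projective spaces and Grassmannians.

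### A. The Problem in Summary

Let $M=G/K$ be a compact symmetric space. We observe $m$ independent copies of
$$p_t=\Big(\prod_{n=1}^{N_t}x_n\Big)K,$$
where $N_t$ is a Poisson process of intensity $\Lambda$, independent of the i.i.d. steps $x_n$. The steps have a $K$-bi-invariant density $f$, which is to be estimated.

For $f\in H^s(M)$, the main theorem of [4] gives a mean squared error of order $m^{-2s/(2s+d)}$. The same paper proves the lower bound $m^{-2s/(2s+r)}$ for invariant density estimation when $s>d/2$, and leaves the gap open. The two bounds agree only on flat tori.

### B. Settling the Question of Optimal Estimation

Decompose the universal cover of $M$ into a Euclidean factor and irreducible factors. Let $z$ be the dimension of the Euclidean factor, and let $q$ be the number of factors that are two-dimensional spheres. Put
$$s_*=\frac{d+z}{2}-r,\qquad
\rho_m=\begin{cases}
m^{-2s/(2s+r)}, & s>s_*,\\[2pt]
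\big((\log m)^{(q+1)/2}/m\big)^{2s/(2s+r)}, & s=s_*,\\[2pt]
\big((\log m)^{q/2}/m\big)^{4s/(2s+d+z)}, & s<s_*.
\end{cases}\tag{1}$$

Theorem 1 makes three contributions.

The first is that $\rho_m$ is the minimax rate over Sobolev balls for all $s>0$. It improves on [4] by a power of $m$ whenever $r<d$. On the sphere $S^d$ with $d\ge2$, for example, the rate is $m^{-2s/(2s+1)}$ for $s>d/2-1$ and $m^{-4s/(2s+d)}$ for $s<d/2-1$. The slower rates come from densities that concentrate near the singular orbits of $K$.

The second is the exact constant for $s>s_*$. It is a maximum of Pinsker-type constants: unless $M$ is flat, a least favourable density spends part of its Sobolev norm on raising the noise level.

The third is adaptation to $s$, to the radius and to $\Lambda$, with no logarithmic loss in any regime and no boundedness assumption on $f$.

For directly observed invariant densities, Tahmasebi and Jegelka [5] give upper bounds governed by the dimension of the orbit space, which here is $r$. Our Proposition 4 also holds for direct observations, so the mean squared error cannot have that order uniformly over a Sobolev ball when $s\le s_*$. That unbounded densities can slow down $L^2$ rates is known from Birgé [6]. Block shrinkage for bounded densities on manifolds is studied in [7].

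Several of our tools are borrowed. Discarding the observations without jumps is standard on the real line [8]. The filter behind the constant is Pinsker's [9], and matching a prior to a varying noise level follows [10]. Blockwise shrinkage is due to Efromovich and Pinsker; see [11], [12] for densities. The median device goes back to [13], and the comparison of divergences in Proposition 4 appears in [14]. Lemma 3 is a weighted form of the equivariant Weyl law [15], [16].

### C. Outline

Section II collects the geometric background, and Section III constructs the coefficient estimators. Section IV proves the main theorem and its lower bounds, with the geometric lemmas at its end. Section V treats large intensities without inverse invariance. Section VI concludes.

### D. Notation and Conventions

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the space and on the fixed parameters, but not on $m$ or on the unknown density. We take $m$ large. For a measure $\omega$ we write $\omega(u)=\int u\,d\omega$, and for a random variable we write $|X|_k=(\mathbb E|X|^k)^{1/k}$. The letter $\pi$ denotes a representation, while $\boldsymbol\pi=3.14\ldots$

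## II. Background

### A. Preliminaries

Throughout, $G$ is compact and connected, $(G,K)$ is a symmetric pair, and $d\ge1$. The space $M$ carries an invariant metric, the base point $p_0=eK$ and the normalized volume $\lambda$. The norm of $L^2(\lambda)$ is $\|\cdot\|$.

The spherical functions satisfy $|\phi_\pi|\le1$ and $\Delta\phi_\pi=-\kappa_\pi\phi_\pi$. The functions $d_\pi^{1/2}\phi_\pi$ form an orthonormal basis of the $K$-invariant functions, and convolution multiplies the coefficients $f_\pi=\langle f,\phi_\pi\rangle$ [17]. As in [4],
$$\|f\|_{H^s}^2=\|f\|^2+\|(-\Delta)^{s/2}f\|^2.$$

We call $\sqrt{\kappa_\pi}$ the frequency of $\pi$. Octave $0$ is the frequency interval $[0,1)$, and octave $j\ge1$ is $[2^{j-1},2^j)$. The corresponding spectral projection is $\Pi_j$. Weyl's law gives
$$D(n):=\sum_{\kappa_\pi\le n^2}d_\pi\asymp n^d,\qquad n\ge1.$$

Let $H_n$ be the kernel of $e^{\Delta/n^2}$ with respect to $\lambda$. For $n\geq1$ it satisfies [18], [19]
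$$0<H_n(x,x')\lesssim n^de^{-cn^2\operatorname{dist}(x,x')^2},\qquad H_n(x,x')\gtrsim n^d\ \text{ if }\operatorname{dist}(x,x')\le 1/n.\tag{2}$$
At distances $O(1/n)$, it is asymptotic to $\operatorname{vol}(M)(n^2/4\boldsymbol\pi)^{d/2}e^{-n^2\operatorname{dist}(x,x')^2/4}$.

### B. Compound Processes

Put $\tau=t\Lambda>0$ and $\beta=\tau e^{-\tau}$. Conditioning on $N_t$ shows that $p_t$ has law $e^{-\tau}\delta_{p_0}+h\lambda$, where
$$h=h[f]=e^{-\tau}\sum_{k\ge1}\frac{\tau^k}{k!}f^{*k},\qquad h_\pi=\Psi_\tau(f_\pi),\qquad \Psi_\tau(c)=e^{-\tau}(e^{\tau c}-1).\tag{3}$$
We have $\Psi_\tau'(0)=\beta$, and $|\Psi_\tau'|\le\tau$ on the unit disc. Hence $\|h\|_{H^s}\le\tau\|f\|_{H^s}$, and $f\mapsto h[f]$ is $\tau$-Lipschitz on densities in every Sobolev norm. The series shows that it is also $\tau$-Lipschitz in $L^\infty$.

### C. Orbits and Radial Parts

Let $T=\exp(\mathfrak a)p_0$ be a maximal flat torus, with Haar probability measure $d\theta$. Every $K$-orbit meets $T$. Inversion of double cosets and the geodesic symmetry at $p_0$ both act on $T$ by $\theta\mapsto-\theta$. Thus a $K$-invariant density is inverse invariant exactly when it is invariant under the geodesic symmetry.

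Let $\Gamma$ be the group of isometries generated either by $K$ alone, or by $K$ and the geodesic symmetry. From now on, *invariant* means $\Gamma$-invariant. The elements of $\Gamma$ preserving $T$ induce a finite group $W$ of isometric automorphisms of $T$. We use the following standard facts [17], [20].

1. The inclusion of $T$ induces an isometry from $T/W$ onto $M/\Gamma$. We identify invariant functions on $M$ with $W$-invariant functions on $T$.

2. For invariant $u$,
$$\int_Mu\,d\lambda=\int_TuJ\,d\theta,\qquad J(\theta)=c_0\prod_\alpha|\sin\alpha(\theta)|^{\mu_\alpha}.$$
The product is over the positive restricted roots, whose multiplicities $\mu_\alpha$ sum to $d-r$. By the coarea formula, $J(\theta)=\operatorname{vol}(\Gamma\theta)\operatorname{vol}(T)/(|W|\operatorname{vol}(M))$ almost everywhere.

3. A smooth $W$-invariant function $u$ supported in $\{J>0\}$ is smooth on $M$, and $\Delta u=\Delta_Tu+\nabla\log J\cdot\nabla u$.

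The invariant probability measure $\omega=J^{-1}\lambda$ has uniform radial part. Define
$$w_n=\prod_\alpha\big(|\sin\alpha|+1/n\big)^{-\mu_\alpha},\qquad I(n)=\omega(w_n),\qquad A_N^2=\sum_{1\le 2^j\le N}2^{-2js}I(2^j).$$
For $n\ge1$ we have $w_n\gtrsim1$, and $w_n\uparrow c_0/J$. On a ball of radius $O(1/n)$, the function $w_n$ varies by a bounded factor.

Finally, let $(e_k)$ be a real orthonormal basis of invariant functions with $\Delta e_k=-\nu_k^2e_k$ and $\nu_k\ge0$, and put
$$V=\frac{\operatorname{vol}(T)\,\operatorname{vol}\{x\in\mathbb R^r:|x|\le1\}}{(2\boldsymbol\pi)^r|W|}.$$

## III. Fourier Coefficient Estimators

### A. Statistical Assumptions

**Assumption 1.** The observations $p_1,\dots,p_m$ are independent copies of $p_t$.

**Assumption 2.** We are in one of the following two settings.

- (i) The steps are inverse invariant and $\tau$ is arbitrary. Then $\Gamma$ includes the geodesic symmetry, and we put $\mathbb D=[-1,1]$.
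- (ii) Inverse invariance is not assumed and $\tau<\boldsymbol\pi$. Then $\Gamma$ is generated by $K$, and $\mathbb D$ is the closed unit disc.

Setting (i) is the main setting of [4]. The remaining case is treated in Section V. For $s>0$ and $Q>1$, let $\mathcal F$ be the set of invariant probability densities with $\|f\|_{H^s}\le Q$. Every $f\in\mathcal F$ has all its coefficients in $\mathbb D$.

### B. Blockwise Estimation of the Continuous Part

The estimator of [4] averages $\phi_\pi$ over all observations. Since $\phi_\pi(p_0)=1$, the atom contributes a variance of order $1/m$ to every high-frequency coefficient. We therefore discard the atom and first estimate $h$.

Let $n_*=m^{1/(2s_*+r)}$. For $2^j\le m$, cut octave $j$ into $k_j$ equal half-open intervals, called blocks, where
$$k_j=\lceil\log\log m\rceil\ \text{ if }2^j\le n_*,\qquad k_j=2\ \text{ otherwise}.$$
For a block $B$ in octave $j$, put $\varepsilon_B=1/k_j$ and $b_B^2=D(2^j)/m^2$. Define
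$$Z_B(p)=\sum_{\nu_k\in B}e_k(p)e_k\quad(p\ne p_0),\qquad Z_B(p_0)=0.$$
Then $\|Z_B(p)\|^2\le D(2^j)$, and $\mathbb EZ_B(p_1)$ is the spectral projection $h_B$ of $h$ on $B$. Put
$$Y_B=\frac1m\sum_iZ_B(p_i),\qquad \hat v_B=\frac1{m^2}\sum_i\|Z_B(p_i)\|^2,\qquad v_B=\mathbb E\hat v_B,\qquad S_B=\|h_B\|^2.$$

To estimate $S_B$, average $Z_B$ over each of 18 disjoint subsamples of size $\lfloor m/18\rfloor$. Group these averages in nine pairs, and let $\hat S_B$ be the positive part of the median of the nine inner products. Our estimator of $h$ is $\hat h=\sum_B\hat h_B$, where
$$\hat y_B=\frac{\hat S_B}{\hat S_B+\hat v_B+b_B^2/\varepsilon_B^2},\qquad \hat h_B=\min\big(\hat y_B,\ \hat y_B^2/\varepsilon_B\big)\,Y_B.$$
The quadratic damping of small weights is what avoids a logarithmic loss for unbounded densities.

**Proposition 1.** *Fix a block and drop its index. Suppose that $m^{-1}\int hu^2\,d\lambda\le\sigma^2$ for all unit vectors $u$ in the real span of $\{e_k:\nu_k\in B\}$. Put*
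$$\bar v=v+b^2/\varepsilon^2,\qquad y=\frac{S}{S+\bar v},\qquad R_B=\frac{S\bar v}{S+\bar v}.$$
*Then $\mathbb E\|yY-h_B\|^2\le R_B$ and, for an absolute constant $C$,*
$$\mathbb E\|\hat h_B-yY\|^2\le C\big(\varepsilon R_B+\min(\sigma^2,\sigma^4/b^2)\big).$$

*Proof.* The first claim follows from $(1-y)^2S+y^2\bar v=R_B$. For the second, write $E=S+\bar v$, so that $R_B=y(1-y)E=y\bar v$.

A subsample average has a covariance operator $\Sigma$ with norm $O(\sigma^2)$ and trace $O(v)$. Each of the nine inner products therefore has mean $S$ and variance
$$2\langle\Sigma h_B,h_B\rangle+\operatorname{tr}\Sigma^2\lesssim\sigma^2E.$$
The median deviates from $S$ by more than $x$ only if five of the products do. By independence and Chebyshev's inequality, this has probability $O((\sigma^2E/x^2)^5)$. Hence
$$|\hat S-S|_9\lesssim\sigma\sqrt E.$$

The variable $\hat v$ is a sum of independent terms in $[0,b^2]$. Rosenthal's and Chernoff's inequalities give
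$$|\hat v-v|_9\lesssim b\sqrt v+b^2\lesssim\varepsilon\bar v,\qquad \mathbb P(\hat v<v/2)\le e^{-v/(8b^2)}.$$
Let $L=\max\{1,\bar v/(\hat v+b^2/\varepsilon^2)\}$. We always have $L\le1+v/b^2$, and $L\le2$ when $\hat v\ge v/2$. So $|L|_{72}\lesssim1$.

Replacing first $\hat S$ by $S$ and then $\hat v$ by $v$ in $\hat y$ gives
$$|\hat y-y|\le L\Big(\frac{|\hat S-S|}{E}+y(1-y)\frac{|\hat v-v|}{\bar v}\Big).$$
By Hölder's inequality,
$$|\hat y-y|_8\lesssim\sigma/\sqrt E+\varepsilon y(1-y).\tag{4}$$

Expanding the fourth moment gives $\mathbb E\|Y\|^4\lesssim S^2+v^2+b^2v\lesssim E^2$. With $F(x)=\min(x,x^2/\varepsilon)$, it therefore suffices by Cauchy–Schwarz to bound
$$X:=E\,|F(\hat y)-y|_4^2.$$

The function $F$ is $2$-Lipschitz on $[0,1]$. If $y\ge\varepsilon$, then $F(y)=y$. If $y<\varepsilon$, then $E(F(y)-y)^2\le Ey^2\le2\varepsilon R_B$. So (4) gives
$$X\lesssim\varepsilon R_B+\sigma^2.$$

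It remains to prove the same bound with $\sigma^4/b^2$ in place of $\sigma^2$. If $y\ge\varepsilon$, it follows from $\sigma^2\le b^2+\sigma^4/b^2$ and $b^2\le\varepsilon^2\bar v\le\varepsilon R_B$. If $y<\varepsilon$, then $|F(\hat y)-y|\le2y+2(\hat y-y)^2/\varepsilon$, and (4) yields
$$X\lesssim Ey^2+\frac{\sigma^4}{\varepsilon^2E}\lesssim\varepsilon R_B+\frac{\sigma^4}{b^2}.\qquad∎$$

Define the oracle risk $\mathcal O_m(f)=\sum_BS_Bv_B/(S_B+v_B)$, with $0/0=0$.

**Proposition 2.** *Uniformly over $\mathcal F$, we have $\mathbb E\|\hat h-h\|^2\lesssim\mathcal O_m(f)+\rho_m$. If $s>s_*$, then*
$$\mathbb E\|\hat h-h\|^2\le(1+o(1))\,\mathcal O_m(f)+o(\rho_m).$$
*For each fixed $j$, we also have $\mathbb E\|\Pi_j(\hat h-h)\|^2=o(\rho_m)$.*

*Proof.* If $s<d/2$, put $s'=s$. Otherwise choose $s'<d/2$ such that $4s'/(2s'+d)>2s/(2s+r)$. By Sobolev embedding, $h$ is bounded in $L^\ell$, where $1/\ell=1/2-s'/d$.

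An invariant unit vector $u$ in octave $j$ satisfies $\|u\|_\infty^2\le D(2^j)$. Hölder's inequality then gives $\int hu^2\,d\lambda\le\|h\|_{L^\ell}D(2^j)^{1/\ell}$. So Proposition 1 applies with
$$\sigma_B^2=C\,2^{j(d/2-s')}/m,\qquad \sigma_B^4/b_B^2\asymp2^{-2js'}.$$

Put $n_0=m^{2/(2s'+d)}$ and
$$\mathcal E_m=\sum_B\Big(\min(\sigma_B^2,\sigma_B^4/b_B^2)+\min(S_B,b_B^2/\varepsilon_B^2)\Big).$$
Since $S_B\lesssim2^{-2js'}$, splitting the sum at $n_0$ gives
$$\mathcal E_m\lesssim n_0^{-2s'}\sum_{2^j\le n_0}k_j^3\,(2^j/n_0)^{d/2-s'}+\sum_{2^j>n_0}k_j2^{-2js'}\lesssim(\log\log m)^3\,n_0^{-2s'}.\tag{5}$$

We compare this with $\rho_m$, using $s_*\ge d/2-r$.

- If $s>s_*$, then $n_0^{-2s'}$ is smaller than $\rho_m$ by a power of $m$, so $\mathcal E_m=o(\rho_m)$.
- If $s=s_*$, then $n_0^{-2s}\le m^{-2s/(2s+r)}$, and again $\mathcal E_m=o(\rho_m)$.
- If $s<s_*$, then $n_*/n_0$ is a negative power of $m$. The octaves with $k_j>2$ are then negligible in the first bound of (5), and $\mathcal E_m\lesssim n_0^{-2s}\le\rho_m$.

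The frequencies outside all blocks contribute $O(m^{-2s})=o(\rho_m)$ to the risk. Since $x\mapsto Sx/(S+x)$ is subadditive, $\sum_BR_B\le\mathcal O_m+\mathcal E_m$. Proposition 1 and the triangle inequality now give
$$\big(\mathbb E\|\hat h-h\|^2\big)^{1/2}\le\big(\mathcal O_m+\mathcal E_m+o(\rho_m)\big)^{1/2}+C\Big(\sum_B\varepsilon_BR_B+\mathcal E_m\Big)^{1/2}.$$
This proves the first claim.

For the second, use $R_B\le S_B$ above $n_*$ to get
$$\sum_B\varepsilon_BR_B\le\frac{\mathcal O_m+\mathcal E_m}{\log\log m}+Cn_*^{-2s},$$
and note that $n_*^{-2s}=o(\rho_m)$ when $s>s_*$.

Finally, a fixed octave has $O(\log\log m)$ blocks, each with risk $O(\bar v_B+\sigma_B^2)=O(1/m)$. ∎

### C. Inverting the Compounding

Let $\hat\tau=-\log\big(\max(1,\#\{i:p_i=p_0\})/m\big)$. If the frequency of $\pi$ lies in a block, let $c_m(\pi)$ be a measurable minimizer of $|\Psi_{\hat\tau}(c)-\hat h_\pi|$ over $c\in\mathbb D$. Otherwise put $c_m(\pi)=0$. Define
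$$\hat f=\sum_\pi d_\pi c_m(\pi)\phi_\pi.\tag{6}$$
The construction uses none of $s$, $Q$ and $\tau$.

**Proposition 3.** *Uniformly over $\mathcal F$,*
$$\mathbb E\|\hat f-f\|^2\le(\beta^{-2}+o(1))\,\mathbb E\|\hat h-h\|^2+o(\rho_m).$$

*Proof.* Fix a small $\eta>0$. For $\pi$ in a block $B$, the coefficient $Y_\pi=\langle Y_B,\phi_\pi\rangle$ is an average of variables of modulus at most one, with mean $h_\pi$. Let $\Omega_m$ be the event that $|\hat\tau-\tau|\le\eta$ and $|Y_\pi-h_\pi|\le\eta$ for all such $\pi$. Hoeffding's inequality gives $\mathbb P(\Omega_m^c)\lesssim m^de^{-cm}$. Since $\|\hat f-f\|^2\lesssim m^d$ always, the complement is negligible.

The entire function $(e^x-1)/x$ has no zeros on $\mathbb R$ or in $\{|x|<2\boldsymbol\pi\}$. By Assumption 2, $\Psi_{\hat\tau}$ is therefore uniformly bi-Lipschitz on $\mathbb D$ on the event $\Omega_m$. The minimizing property gives
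$$|c_m(\pi)-f_\pi|\le C\,|\hat h_\pi-\Psi_{\hat\tau}(f_\pi)|.\tag{7}$$

Beyond some octave $j_0=j_0(\eta)$, we have $|f_\pi|\le\eta$ and hence $|\hat h_\pi|\le(1+\tau)\eta$. There $c_m(\pi)$ is the value at $\hat h_\pi$ of the local inverse of $\Psi_{\hat\tau}$ near $0$. So (7) holds with the constant $\beta^{-1}+O(\eta)$.

Also $|\Psi_{\hat\tau}(f_\pi)-h_\pi|\lesssim|\hat\tau-\tau||f_\pi|$. On $\Omega_m$ we conclude that
$$\|\hat f-f\|\le(\beta^{-1}+O(\eta))\|\hat h-h\|+C\sum_{j\le j_0}\|\Pi_j(\hat h-h)\|+C|\hat\tau-\tau|.$$
The middle term has second moment $o(\rho_m)$ by Proposition 2. The last has second moment $O(1/m)$ on $\Omega_m$. Let $m\to\infty$ and then $\eta\to0$. ∎

## IV. Decompounding Estimators

Let $\mathcal R_m=\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|^2$, where $\tilde f$ ranges over all estimators and may depend on $s$, $Q$ and $\tau$. Put
$$\mathcal P(R,x)=\Big(\frac{(2s+r)R}{r}\Big)^{\frac r{2s+r}}\Big(\frac{sVx}{(s+r)\beta^2}\Big)^{\frac{2s}{2s+r}}.$$
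For $R,x>0$, define the cutoff $N=N(R,x)$ by
$$R=\frac{Vx}{m\beta^2}\,\frac{rs}{(r+s)(r+2s)}\,N^{2s+r}.\tag{8}$$
Direct substitution shows that
$$RN^{-2s}+\frac{VxN^r}{m\beta^2}\frac{2s^2}{(r+s)(r+2s)}=\frac{VxN^r}{m\beta^2}\frac{s}{r+s}=\mathcal P(R,x)\,m^{-\frac{2s}{2s+r}}.\tag{9}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $s>0$ and $Q>1$, and let $\hat f$ be the estimator (6).*

*(a) With $\rho_m$ as in (1),*
$$\mathcal R_m\asymp\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2\asymp\rho_m.$$

*(b) If $s>s_*$, both risks equal $(P+o(1))\,m^{-2s/(2s+r)}$, where*
$$P=\sup_{f\in\mathcal F}\mathcal P\Big(Q^2-\|f\|_{H^s}^2,\ \int_Th[f]\,d\theta\Big)\in(0,\infty).$$

*Proof.* The lower bounds are Propositions 4 and 5 below. For the upper bounds, Propositions 2 and 3 leave only $\mathcal O_m$ to be estimated.

(a) By Lemma 2 below,
$$A_N\asymp\begin{cases}1,&s>s_*,\\ (\log N)^{(q+1)/2},&s=s_*,\\ N^{s_*-s}(\log N)^{q/2},&s<s_*.\end{cases}$$
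We can therefore choose a power of two $N$ such that
$$N^{2s+r}A_N\asymp m,\qquad N^{-2s}\asymp\rho_m.\tag{10}$$
Bound the terms of $\mathcal O_m$ by $v_B$ below frequency $N$, and by $S_B$ above it. Lemmas 1 and 2 give
$$\mathcal O_m(f)\lesssim\frac{N^r}{m}\int hw_N\,d\lambda+N^{-2s}\lesssim\frac{N^rA_N}{m}+N^{-2s}\asymp\rho_m.$$

(b) Note that $\int_Th[f]\,d\theta=\omega(h[f])$. Lemma 2 shows that $P<\infty$, and $f=1$ shows that $P>0$.

Take any sequence $f_m\in\mathcal F$. By Rellich's theorem, we may pass to a subsequence converging to some $f\in\mathcal F$ in every $H^{s'}$ with $s'<s$. Taking $s'>s_*$, Lemma 2 gives $\omega(h[f_m])\to\omega(h[f])$.

Fix $\eta>0$ and put $R=Q^2-\|f\|_{H^s}^2+\eta$. Each $\Pi_jf_m$ converges to $\Pi_jf$, and $\Psi_\tau(c)/c\to\beta$ as $c\to0$. So there is $j_0$ such that, for large $m$,
$$\sum_{j>j_0}\|\Pi_jh[f_m]\|_{H^s}^2\le(1+\eta)\beta^2R.$$

Let $N=N(R,\omega(h[f]))$. For every real $x_B$,
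$$\frac{S_Bv_B}{S_B+v_B}\le(1-x_B)^2S_B+x_B^2v_B.$$
Take $x_B=1$ in the octaves $j\le j_0$, and $x_B=(1-(\inf B/N)^s)_+$ elsewhere. The terms $(1-x_B)^2S_B$ then sum to at most $(1+\eta)\beta^2RN^{-2s}$.

Since $N=o(n_*)$, the blocks beyond octave $j_0$ with $x_B\neq0$ have relative width $o(1)$. Lemma 3 and summation by parts give
$$\sum_Bx_B^2v_B\le(1+o(1))\frac{V\omega(h[f])N^r}{m}\int_0^1(1-x^s)^2\,rx^{r-1}dx.$$
The integral equals $2s^2/((r+s)(r+2s))$. By (9),
$$\beta^{-2}\mathcal O_m(f_m)\le(1+\eta+o(1))\,\mathcal P(R,\omega(h[f]))\,\rho_m.$$
Letting $\eta\to0$ completes the proof. ∎

On a flat torus, $\omega=\lambda$ and $P=\mathcal P(Q^2-1,1-e^{-\tau})$. On every other space, $P$ is strictly larger than this expression. Indeed, there is then a smooth invariant $u$ with $\lambda(u)=0<\omega(u)$. Along $f=1+xu$, the quantity $\omega(h[f])$ increases to first order in $x$, whereas $\|f\|_{H^s}^2=1+O(x^2)$.

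### A. Lower Bounds for the Rate

The idea is to perturb a base density which is as large near the singular orbits as its Sobolev norm allows.

**Proposition 4.** *For all $s>0$, $Q>1$ and $\tau>0$, we have $\mathcal R_m\gtrsim\rho_m$. The same bound holds for $m$ direct observations from $f$.*

*Proof.* Take $N$ as in (10).

*The base density.* Put
$$U=A_N^{-1}\sum_{1\le2^j\le N}2^{-2js}e^{\Delta/4^j}\omega.$$
On octave $i$, the spectral multiplier applied to $\omega$ is $O(A_N^{-1}2^{-2is}e^{-4^i/(8N^2)})$. Lemma 2 therefore gives
$$\|U\|_{H^s}^2\lesssim A_N^{-2}\sum_{i\ge0}2^{-2is}e^{-4^i/(4N^2)}I(2^i)\lesssim1.$$
For a small fixed $c>0$, the function $f_0=1+c(U-\lambda(U))$ is thus a density with $f_0\ge cU$ and $\|f_0\|_{H^s}\le(1+Q)/2$.

*The cells.* Call $\theta\in T$ good if the balls of radius $2/N$ about the points $g\theta$, $g\in W$, are disjoint and avoid $\{J=0\}$. The other points lie within $O(1/N)$ of a fixed finite union of translated proper subtori, namely the zeros of $J$ and the fixed sets of the elements $g\ne1$. Hence every point is within $O(1/N)$ of a good point.

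Choose a maximal family of good points $\theta_i$ whose $W$-orbits are at mutual distance at least $4/N$. These orbits form an $O(1/N)$-net of $T$, so $\sum_iw_n(\theta_i)\asymp N^rI(n)$ for $1\le n\le N$. By Lemma 1 and (10),
$$\sum_iU(\theta_i)\asymp N^rA_N,\qquad U\gtrsim\frac{N^{-2s}w_N}{A_N}\asymp\frac{N^rw_N}{m}.\tag{11}$$

Fix a smooth $\psi\neq0$ with integral zero, supported in the open unit ball of $\mathbb R^r$. Let $\psi_i$ be the invariant extension of
$$\theta\mapsto\psi(N(\theta-\theta_i))\,J(\theta_i)/J(\theta).$$
The $\psi_i$ have disjoint supports, and $\lambda(\psi_i)=0$. On the support of $\psi_i$ we have $J\asymp1/w_N(\theta_i)$ and $U\asymp U(\theta_i)$, and the derivatives of $\log J$ of order $k\ge1$ are $O(N^k)$. The radial formula for $\Delta$ gives, for each $k\ge0$,
$$\|\psi_i\|^2\asymp\lambda(\operatorname{supp}\psi_i)\asymp\frac{N^{-r}}{w_N(\theta_i)},\qquad|\Delta^k\psi_i|\lesssim N^{2k}.\tag{12}$$
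By disjointness and interpolation, every linear combination $u$ of the $\psi_i$ satisfies $\|u\|_{H^s}\lesssim N^s\|u\|$.

*The hypercube.* For signs $\zeta_i=\pm1$ and a small $\eta>0$, put
$$f_\zeta=f_0+\sum_i\zeta_ia_i\psi_i,\qquad a_i^2=\frac{\eta^2U(\theta_i)}{m\|\psi_i\|^2}.$$
By (10)–(12), we have $|a_i|\lesssim\eta U(\theta_i)$ and $\sum_ia_i^2\|\psi_i\|^2\asymp\eta^2N^{-2s}$. For small fixed $\eta$, it follows that $f_\zeta\ge f_0/2$ and $f_\zeta\in\mathcal F$.

If $\zeta$ and $\zeta'$ differ only at $i$, then
$$\mathrm{KL}(f_\zeta,f_{\zeta'})\le\int\frac{(f_\zeta-f_{\zeta'})^2}{f_{\zeta'}}\,d\lambda\lesssim\frac{a_i^2\|\psi_i\|^2}{U(\theta_i)}=\frac{\eta^2}m.$$
An observation is a function of $(N_t,x_1,\dots,x_{N_t})$, and the divergence between the laws of this vector is $\tau\,\mathrm{KL}(f_\zeta,f_{\zeta'})$. The sample laws therefore have divergence $O(\eta^2)$, for compound and for direct observations. For small $\eta$, their total variation distance is at most $1/2$.

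Assouad's argument [21, Ch. 2], applied to each of the orthogonal coordinates $\psi_i$, bounds the minimax risk below by a constant times $\sum_ia_i^2\|\psi_i\|^2\asymp\rho_m$. ∎

### B. Lower Bounds for the Constant

We use the van Trees inequality [22] in the following form. Consider a smooth parametric model and a compactly supported prior whose density has a Lipschitz square root. Let $\mathcal I$ be the information matrix of the prior plus the prior mean of the information matrix of the sample. Then every estimator of a linear functional $\langle l,\zeta\rangle$ of the parameter has Bayes mean squared error at least $l^\top\mathcal I^{-1}l$.

**Proposition 5.** *For all $s>s_*$, $Q>1$ and $\tau>0$, we have $\mathcal R_m\ge(P-o(1))\,m^{-2s/(2s+r)}$.*

*Proof.* Fix a smooth, strictly positive $f_0\in\mathcal F$ with $\|f_0\|_{H^s}<Q$. Then $h_0=h[f_0]$ is smooth and strictly positive. Fix also $0<R<Q^2-\|f_0\|_{H^s}^2$ and $\delta\in(0,1)$. Let $a\not\equiv0$ be a smooth $W$-invariant function supported in $\{J>0\}$, with $a^2\le h_0$. Put $N=N(R,\omega(a^2))$.

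*The family.* Let $(u_k)$ be a real orthonormal basis of the $W$-invariant functions in $L^2(T,d\theta)$, with $\Delta_Tu_k=-\xi_k^2u_k$. Summing over the characters $\xi$ of $T$, we have
$$\sum_{\xi_k\le n}u_k(\theta)^2=\frac1{|W|}\sum_{g\in W}\sum_{|\xi|\le n}e^{i\langle\xi,\theta-g\theta\rangle}\lesssim n^r.\tag{13}$$
Integrate this against $a^2$. The Fourier coefficients of $a^2$ are summable, so each $g\ne1$ contributes $O(n^{r-1})$. Thus
$$\sum_{\xi_k\le n}\int_Ta^2u_k^2\,d\theta=(V\omega(a^2)+o(1))\,n^r.\tag{14}$$

From now on, $k$ ranges over $\delta N\le\xi_k<N$. Define the bounded operator $\mathcal Au=aJ^{-1/2}u-\lambda(aJ^{-1/2}u)$, and put
$$\psi_k=\mathcal Au_k,\qquad t_k^2=\frac{(N/\xi_k)^s-1}{m\beta^2},\qquad f_\zeta=f_0+\sum_kt_k\zeta_k\psi_k.$$
The subtracted constants $\int_TaJ^{1/2}u_k\,d\theta$ decay faster than every power of $N$. In particular, $\|\psi_k\|^2=\int_Ta^2u_k^2\,d\theta+o(1)$ uniformly in $k$.

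For an integer $j>s/2$, the operator $\Delta^j\circ(aJ^{-1/2})-aJ^{-1/2}\Delta_T^j$ has order at most $2j-1$ and smooth coefficients on $T$. Combine this with the inequality $\|(-\Delta)^{s/2}u\|\le\|u\|^{1-s/(2j)}\|\Delta^ju\|^{s/(2j)}$. We obtain, uniformly,
$$\|\psi_k\|_{H^s}^2\le\xi_k^{2s}\big(\|\psi_k\|^2+o(1)\big),\qquad\Big\|\sum_kc_k\psi_k\Big\|_{H^s}\lesssim N^s|c|.$$
By (13), also $\|\sum_kc_k\psi_k\|_\infty\lesssim N^{r/2}|c|$. Since $t_k\lesssim N^{-s-r/2}$, the map $\zeta\mapsto f_\zeta$ has Lipschitz constant $o(1)$ into both $H^s$ and $L^\infty$.

*The prior.* Let $\gamma$ be the standard Gaussian law of $\zeta$. We have
$$\int_0^1(x^s-x^{2s})\,rx^{r-1}dx=\frac{rs}{(r+s)(r+2s)},$$
so (8) and (14) give $\mathbb E_\gamma\|f_\zeta\|_{H^s}^2\le\|f_0\|_{H^s}^2+R+o(1)$. By the Gaussian Poincaré inequality, $\|f_\zeta\|_{H^s}$ has variance $o(1)$.

The trigonometric polynomial $\sum_kt_k\zeta_ku_k$ has pointwise variance $O(N^{-2s})$. By Bernstein's inequality, its supremum norm is at most twice its maximum modulus on a grid of $O(N^r)$ points. That norm is therefore $O(N^{-s}\sqrt{\log N})$ in probability.

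Fix $Q_1$ with $\|f_0\|_{H^s}^2+R<Q_1^2<Q^2$. We have shown that the compact set
$$\mathcal C=\{\zeta:\ \|f_\zeta\|_{H^s}\le Q_1,\ \|f_\zeta-f_0\|_\infty\le N^{-s/2},\ |\zeta|\le m\}$$
satisfies $\gamma(\mathcal C)\to1$. Take the prior proportional to $\varrho^2\gamma$, where $\varrho=(1-\operatorname{dist}(\zeta,\mathcal C))_+$. By the Lipschitz bounds, $f_\zeta\in\mathcal F$ and $\|f_\zeta-f_0\|_\infty=o(1)$ on its support.

We have $|\nabla\varrho|\le1$, and $\nabla\varrho=0$ almost everywhere on $\mathcal C$. So the information of the prior in any unit direction $c$ is
$$\frac{\mathbb E_\gamma\big(2\partial_c\varrho-\varrho\langle c,\zeta\rangle\big)^2}{\mathbb E_\gamma\varrho^2}\le\frac{\big(1+2\gamma(\mathcal C^c)^{1/2}\big)^2}{\gamma(\mathcal C)}=1+o(1).$$

*The information of the sample.* Put $u=\sum_kc_kt_ku_k$. The mass of the atom does not depend on $\zeta$, and (3) gives
$$\partial_ch[f_\zeta]=\beta\mathcal Au+\tau\,h[f_\zeta]*\mathcal Au.$$
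On the support of the prior, $\|h[f_\zeta]-h_0\|_\infty=o(1)$. The operator $u\mapsto h_0*\mathcal Au$ is compact, so its norm on frequencies at least $\delta N$ tends to zero. The convolution term therefore has norm $o(\|u\|_{L^2(T)})$, uniformly. Using $a^2\le h_0$, we get
$$m\int\frac{(\partial_ch[f_\zeta])^2}{h[f_\zeta]}\,d\lambda\le m\beta^2\int_T\Big(\frac{a^2}{h_0}+o(1)\Big)u^2\,d\theta\le(1+o(1))\,m\beta^2\sum_kc_k^2t_k^2.$$
Hence $\mathcal I\le(1+o(1))\operatorname{diag}(1+m\beta^2t_k^2)$.

*Conclusion.* Apply the van Trees inequality to $f_\zeta(x)-f_0(x)$ and integrate over $x\in M$. This gives
$$\mathcal R_m\ge(1-o(1))\sum_k\frac{t_k^2\|\psi_k\|^2}{1+m\beta^2t_k^2}=\frac{1-o(1)}{m\beta^2}\sum_k\big(1-(\xi_k/N)^s\big)\|\psi_k\|^2.$$
By (14), the right side is asymptotic to
$$\frac{V\omega(a^2)N^r}{m\beta^2}\int_\delta^1(1-x^s)\,rx^{r-1}dx.$$
Letting $\delta\to0$ and using (9), we obtain $\liminf\mathcal R_m/\rho_m\ge\mathcal P(R,\omega(a^2))$.

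Now let $R\uparrow Q^2-\|f_0\|_{H^s}^2$ and $\omega(a^2)\uparrow\omega(h_0)$. Finally, every $f\in\mathcal F$ with $\|f\|_{H^s}<Q$ is the $H^s$-limit of the admissible base densities $e^{\Delta/n^2}f$. The expression defining $P$ is continuous in $H^s$ by Lemma 2, and it vanishes when $\|f\|_{H^s}=Q$. Taking the supremum over $f_0$ therefore gives $P$. ∎

### C. Proofs of Lemmas

**Lemma 1.** *Uniformly on $M$ and in $n\ge1$,*
$$\sum_{\nu_k\le n}e_k^2\lesssim\sum_ke^{-\nu_k^2/n^2}e_k^2\lesssim n^rw_n,\qquad e^{\Delta/n^2}\omega\asymp w_n.$$

*Proof.* By invariance, it suffices to consider $x\in T$. Let $\mathbb B_\delta$ be the closed ball of radius $\delta$ about $x$ in $M$. Let $\ell(\delta)$ be the Haar probability of $\{g\in\Gamma:gx\in\mathbb B_\delta\}$.

For $x'$ in the tube $\Gamma\mathbb B_\delta$, the triangle inequality gives
$$\operatorname{Haar}\{g:gx'\in\mathbb B_{2\delta}\}\ge\ell(\delta),\qquad\operatorname{Haar}\{g:gx'\in\mathbb B_\delta\}\le\ell(2\delta).$$
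The second probability vanishes outside the tube. Integrating against the invariant measures $\lambda$ and $\omega$, we get
$$\ell(\delta)\,\lambda(\Gamma\mathbb B_\delta)\le\lambda(\mathbb B_{2\delta}),\qquad\omega(\mathbb B_\delta)\le\ell(2\delta)\,\omega(\Gamma\mathbb B_\delta).$$

The tube meets $T$ in the $W$-translates of the $\delta$-ball of $T$ about $x$. Hence $\omega(\Gamma\mathbb B_\delta)\lesssim\delta^r$. For small $\delta$, every $|\sin\alpha|$ is at least $c\delta$ on half of that ball, and there $J\asymp1/w_{1/\delta}(x)$. Hence $\lambda(\Gamma\mathbb B_\delta)\gtrsim\delta^r/w_{1/\delta}(x)$. It follows that
$$\ell(\delta)\lesssim\delta^{d-r}w_n(x),\qquad\omega(\mathbb B_\delta)\lesssim\delta^dw_n(x)\qquad(\delta\ge1/n).$$
For $\delta$ bounded away from zero, these bounds hold because $w_n\gtrsim1$.

Now
$$\sum_ke^{-\nu_k^2/n^2}e_k(x)^2=\int_\Gamma H_n(x,gx)\,dg,\qquad e^{\Delta/n^2}\omega(x)=\int H_n(x,\cdot)\,d\omega.\tag{15}$$
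Both upper bounds follow by summing (2) over the balls of radius $2^i/n$, $i\ge0$.

For the lower bound, $J\lesssim1/w_n(x)$ on $\mathbb B_{1/n}$, so $\omega(\mathbb B_{1/n})\gtrsim n^{-d}w_n(x)$. Apply the lower bound in (2). ∎

**Lemma 2.** *We have $I(n)\asymp n^{2s_*}\log^q(2n)$ and $\|\Pi_j\omega\|^2\lesssim I(2^j)$. For $N$ a power of two,*
$$\int|u|\,w_N\,d\lambda\lesssim A_N\|u\|_{H^s}.$$
*In particular, $\omega(|u|)\lesssim\|u\|_{H^s}$ if $s>s_*$.*

*Proof.* For every $\theta_0\in T$ and small $X\in\mathfrak a$, we have $|\sin\alpha(\theta_0+X)|\gtrsim|\alpha(X)|$. The two sides are comparable when $\theta_0=0$. A finite cover of $T$ therefore gives
$$I(n)\asymp\int_{|X|\le1}\prod_\alpha\big(|\alpha(X)|+1/n\big)^{-\mu_\alpha}dX.$$
Up to constants, this integral factorizes over the factors of the universal cover. The Euclidean factor contributes a constant. An irreducible factor of dimension $d'$ and rank $r'$ contributes
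$$n^{d'-2r'}\int_{|X|\le n}\prod_\alpha(1+|\alpha(X)|)^{-\mu_\alpha}dX,$$
where the product is over its own roots.

For $S^2$, the last integral has order $\log(2n)$. For any other factor, use the simple roots $x_1,\dots,x_{r'}\ge0$ as coordinates on a Weyl chamber. Either $r'\ge2$, so that the highest root is not simple and involves every simple root, or $r'=1$ and the total multiplicity is at least two. In both cases the integrand is at most
$$\Big(1+\sum_ix_i\Big)^{-1}\prod_i(1+x_i)^{-1}\le\prod_i(1+x_i)^{-1-1/r'},$$
which is integrable. The exponents $d'-2r'$ sum to $(d-z)-2(r-z)=2s_*$. This proves the estimate of $I(n)$.

Let $\mu$ be a signed measure with $|\mu|\lesssim\omega$, and let $n=2^j$. Positivity of the heat kernel and Lemma 1 give
$$\|\Pi_j\mu\|^2\le e\iint H_n\,d\mu\,d\mu\lesssim\omega(e^{\Delta/n^2}\omega)\lesssim I(n).$$
This applies to $\omega$, and to the measure with density $w_N\operatorname{sgn}u$. The latter density also has squared $L^2$ norm $O(I(N))$, because $w_NJ\le c_0$. Hence
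$$\int|u|w_N\,d\lambda\lesssim\sum_{2^j\le N}\|\Pi_ju\|\,I(2^j)^{1/2}+N^{-s}\|u\|_{H^s}I(N)^{1/2}\lesssim A_N\|u\|_{H^s}.$$
If $s>s_*$, then $A_N$ is bounded, and the last claim follows by monotone convergence. ∎

**Lemma 3.** *Let $s>s_*$. Uniformly over the nonnegative invariant functions $u$ in a ball of $H^s$,*
$$n^{-r}\sum_{\nu_k\le n}\int ue_k^2\,d\lambda\longrightarrow V\omega(u).$$

*Proof.* For almost every $x$, the orbit $\Gamma x$ is a compact submanifold of dimension $d-r$. The first integral in (15) is the average of $H_n(x,\cdot)$ over this orbit. The heat kernel asymptotics and Laplace's method give
$$n^{-r}\sum_ke^{-\nu_k^2/n^2}e_k(x)^2\longrightarrow\frac{\operatorname{vol}(M)}{(4\boldsymbol\pi)^{r/2}\operatorname{vol}(\Gamma x)}=\frac{\operatorname{vol}(T)}{(4\boldsymbol\pi)^{r/2}|W|\,J(x)}.$$
The left side is $O(1/J)$ by Lemma 1, and $u\in L^1(\omega)$ by Lemma 2. So we may integrate against $u\,d\lambda$ by dominated convergence. Karamata's Tauberian theorem then gives the claim for each fixed $u$.

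For $s_*<s'<s$, Lemmas 1 and 2 show that the functionals in the statement are uniformly bounded on $H^{s'}$. A ball of $H^s$ is precompact in $H^{s'}$, so the convergence is uniform. ∎

## V. Effect of Large Intensities

Suppose now that inverse invariance is dropped and $\tau\ge\boldsymbol\pi$. The density may then fail to be identifiable. If some $\phi_\pi$ is not real, as on the circle, consider
$$f=1+\frac{2\boldsymbol\pi i}{\tau}\,d_\pi\big(\phi_\pi-\overline{\phi_\pi}\big).$$
For large $\tau$ this belongs to $\mathcal F$, and (3) gives $h[f]=h[1]$. Some restriction is therefore needed, also in [4, Prop. 5]. Identifiability turns out to be the only obstruction.

**Proposition 6.** *Let $\Gamma$ be generated by $K$, and let $\tau>0$ be arbitrary. If $f\mapsto h[f]$ is injective on $\mathcal F$, then $\mathcal R_m$ has the asymptotics stated in Theorem 1. Otherwise $\inf_m\mathcal R_m>0$.*

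*Proof.* The second claim is immediate, since two distinct densities then produce the same data.

For the first, the condition $\tau<\boldsymbol\pi$ was used only in Proposition 3. We modify the inversion, now using $s$, $Q$ and $\tau$. The set $\mathcal F$ is compact in $L^2$, so the continuous injection $f\mapsto(h[f]_\pi)_\pi\in\ell^\infty$ has a uniformly continuous inverse.

Let $\bar f\in\mathcal F$ minimize the maximum of $|h[\bar f]_\pi-Y_\pi|$ over the $\pi$ in the blocks. On $\Omega_m$, this maximum is at most $\eta$. The coefficients outside the blocks tend to zero uniformly over $\mathcal F$. For small $\eta$ and large $m$, we therefore have $\|\bar f-f\|\le1/(2\tau)$ on $\Omega_m$.

In the definition of $c_m(\pi)$, replace $\hat\tau$ by $\tau$. Replace $\mathbb D$ by the part of the closed unit disc within distance $1/\tau$ of $\bar f_\pi$. The map $\Psi_\tau$ is uniformly bi-Lipschitz on these sets. On $\Omega_m$, each contains $f_\pi$ and, at high frequencies, a fixed neighbourhood of $0$. The proof of Proposition 3 now applies unchanged. ∎

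## VI. Conclusion

The minimax rate of decompounding over Sobolev balls is determined by the dimension, the rank, the Euclidean factor and the number of two-sphere factors of the space. The rank rate asked about in [4] holds exactly when $s>(d+z)/2-r$, and there the estimator (6) attains the exact constant. For rougher densities, the same estimator attains the slower optimal rates in (1).

We have not determined the exact constant for $s\le s_*$. The method also relies on recognizing the observations without jumps, so noisy observations require a separate analysis.
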